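# A NECESSARY AND SUFFICIENT CONDITION FOR THE NONSINGULAR CENTRAL LIMIT THEOREM FOR TRIMMED k-MEANS WITH SMOOTH PENALTY

Claude

*Autonomous unpublished manuscript*

We characterize when the centers and radius of generalized trimmed $k$-means are asymptotically normal at rate $\sqrt n$ with a nonsingular covariance matrix. The result holds for every $k$ and every dimension, and for penalties with positive derivative and locally Lipschitz gradient. It covers all distributions with a density, and all other distributions with a unique trimmed $k$-mean and a nonsingular score covariance.

The classical differentiability hypothesis is shown to be necessary when a certain matrix has simple eigenvalues, and not to be necessary in general. Limit laws for the centers are also obtained in some singular cases.

*Key words and phrases.* Trimmed $k$-means, central limit theorem, domain of attraction, semiconcave function, eikonal equation.

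## 1. Introduction.

The trimmed $k$-means of Cuesta-Albertos, Gordaliza and Matrán (1997) summarize a distribution $P$ on $\mathbb R^p$ by $k$ centers, and let the fit decide which fraction $\alpha$ of the mass is ignored. For a penalty $\Phi$, the centers solve

$$\min_{m_1,\dots,m_k}\ \ \min_{0\le\tau\le1,\ \int\tau\,dP=1-\alpha}\ \int\tau(x)\,\Phi\big(\min_i\|x-m_i\|\big)\,dP(x).$$

The retained region is a union of $k$ balls with a common radius. Let $\theta_0$ collect the centers and the radius, and let $T_n$ be its sample version.

García-Escudero, Gordaliza and Matrán [G-G-M (1999)] identified $\theta_0$ as a zero of the expectation $\lambda(\theta)$ of a score function. They deduced from Huber (1967) that

$$\sqrt n\,(T_n-\theta_0)\to_D N(0,\Sigma).\tag{1}$$

Their Theorem 4.1 requires a bounded density that does not vanish identically on the boundary of the retained region, a unique zero of $\lambda$, and a nonsingular derivative $\Lambda$ of $\lambda$ at that zero. Then $\Lambda\Sigma\Lambda'=C$, where $C$ is the covariance matrix of the score.

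Brécheteau, Fischer and Levrard (2021) later proved consistency and risk bounds for trimmed clustering with Bregman divergences. For the closely related minimum covariance determinant estimator, Cator and Lopuhaä (2012) proved a central limit theorem (CLT) that needs no density, but still assumes a nonsingular derivative. For untrimmed $k$-means the CLT is due to Pollard (1982), and particular singular cases were treated by Serinko and Babu (1992) and Radchenko (2008). All these conditions are only sufficient. The necessary and sufficient conditions in the literature that are closest to our problem concern real parameters: quantiles [Smirnov (1952)], the trimmed mean [Stigler (1973)] and minimizers of convex criteria [Ferger (2025)].

Our aim is to decide exactly when (1) holds with a positive definite $\Sigma$. The penalty is assumed to have a positive derivative and a locally Lipschitz gradient. If the trimmed $k$-mean is unique and $C$ is nonsingular, we prove that (1) holds *if and only if* there are matrices $\Lambda_n$ such that

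$$\Lambda_n\Sigma\Lambda_n'=C\quad\text{and}\quad\sup_{\|y\|\le A}\big\|\sqrt n\,\lambda(\theta_0+y/\sqrt n)-\Lambda_ny\big\|\to0\ \text{ for every }A>0.\tag{2}$$

No density or moment is assumed. If $P$ has a density, then $C$ is automatically nonsingular and uniqueness is itself necessary, so no other hypothesis on $P$ remains.

When $C\Sigma$ has simple eigenvalues, with the score normalized as in Section 2, condition (2) forces $\lambda$ to have a nonsingular derivative. This is a converse to the theorem of G-G-M. When eigenvalues coincide, $\Lambda_n$ need not converge. We construct a bounded positive density in the plane for which (1) holds although $\lambda$ is not differentiable and $T_n$ is not asymptotically linear.

Sufficiency follows the classical argument for estimating equations, and the main work is in necessity. We compare the sample problem with a linearly tilted population problem, a device familiar from convex M-estimation [Koltchinskii (1997)]; here the trimming level must be perturbed as well. Under (1), subsequential limits then take the form $\nabla F(\zeta)$ with $\zeta$ Gaussian. If $F$ were convex, the uniqueness theorem of McCann (1995) would make $\nabla F$ linear. But $T_n$ is a saddle point, a minimum in the centers and a maximum in the radius, and $F$ is not convex. Instead we compare different sample sizes to obtain an eikonal equation for $F$, and prove a rigidity lemma for that equation.

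Section 2 fixes the notation. Section 3 compares the sample and population problems. Section 4 contains the rigidity lemma and the main theorem. Section 5 gives the planar example and the limit laws in singular cases.

## 2. Notation and preliminaries.

Fix $k,p\ge1$ and $\alpha\in(0,1)$, and put $\beta=1-\alpha$, $d=kp$ and $\varepsilon_n=n^{-1/2}$. Let $P_n$ be the empirical measure of $n$ independent observations from $P$, and write $Qg=\int g\,dQ$. We assume throughout:

**(A)** $\Phi(0)=0$, $\Phi'>0$ on $(0,\infty)$, and $\rho(x)=\Phi(\|x\|)$ has a locally Lipschitz gradient on $\mathbb R^p$. Every set of $k$ points has $P$-mass less than $\beta$.

The last requirement only excludes an optimal radius equal to zero, for which $C$ would be singular. A function $H$ is *semiconcave* if $H-c\|\cdot\|^2$ is concave for some $c$, and *semiconvex* if $-H$ is semiconcave.

For $m=(m_1,\dots,m_k)\in\mathbb R^d$, $r\ge0$ and $\gamma\in[0,1]$, let

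$$D_m(x)=\min_i\|x-m_i\|,\qquad \tau_{m,r,\gamma}=I_{\{D_m<r\}}+\gamma I_{\{D_m=r\}},\qquad h_{m,r}=\big(\Phi(r)-\Phi(D_m)\big)_+ .$$

For a probability $Q$ and $b\in(0,1)$, call $r$ a $b$-quantile of $D_m$ if $Q(D_m<r)\le b\le Q(D_m\le r)$. The smallest one, $q_Q(m,b)$, is nondecreasing in $b$ and 1-Lipschitz in $m$. The trimmed variation has three standard expressions:

$$V_Q(m,b)=\int_0^b\Phi(q_Q(m,s))\,ds=\min_{0\le\tau\le1,\ Q\tau=b}Q[\tau\Phi(D_m)]=\max_{r\ge0}\{b\Phi(r)-Qh_{m,r}\}.\tag{3}$$

The last is the formula of Rockafellar and Uryasev (2000). The maximum is attained at the $b$-quantiles $r$. The minimum is attained by every $\tau$ of mass $b$ with $\tau_{m,r,0}\le\tau\le\tau_{m,r,1}$, and we call such a $\tau$ optimal. We omit the subscript $Q$ when $Q=P$.

**DEFINITION.** A trimmed $k$-mean of $Q$ is a minimizer of $V_Q(\cdot,\beta)$. The estimator $T_n=(M_n,r_n)$ is any measurable choice of a trimmed $k$-mean $M_n$ of $P_n$ and a $\beta$-quantile $r_n$ of $D_{M_n}$ under $P_n$.

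The next lemma is essentially due to Cuesta-Albertos, Gordaliza and Matrán (1997). We include a proof that needs no density.

**LEMMA 2.1.** *Every $Q$ has a trimmed $k$-mean. The minimum of $V(\cdot,\beta)$ cannot be attained with fewer than $k$ distinct centers. If $Q_n\to P$ weakly, then any sequence of trimmed $k$-means of $Q_n$ is bounded, and its limit points are trimmed $k$-means of $P$.*

**PROOF.** Allow centers in $\mathbb R^p\cup\{\infty\}$, a center at infinity being ignored. Let $m^n\to m$ and $Q_n\to Q$ weakly. If $m$ has a finite center, then $D_{m^n}\to D_m$ locally uniformly. The quantile functions then converge almost everywhere and boundedly on $(0,\beta]$, so $V_{Q_n}(m^n,\beta)\to V_Q(m,\beta)$. If $m$ has no finite center, the limit is $\beta\Phi(\infty)>V_Q(0,\beta)$.

By compactness, $V_Q(\cdot,\beta)$ has a minimizer in the enlarged space, and limit points of minimizers for $Q_n$ are minimizers for $Q$. Moving infinite centers to finite positions does not increase $V_Q$, which gives existence.

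Finally, take fewer than $k$ distinct finite centers and an optimal $\tau$ for $P$. By (A), the support of $\tau P$ contains a point that is not a center. Adding it as a center strictly lowers $V$. In particular, no minimizer for $P$ has a center at infinity. □

Let $m^0$ be a trimmed $k$-mean of $P$, and put $r_0=q(m^0,\beta)>0$, $\theta_0=(m^0,r_0)$ and $D_0=D_{m^0}$. Multiplying $\Phi$ by a positive constant does not change $T_n$, so we normalize

$$\Phi'(r_0)=1.$$

Define $s_m(x)\in\mathbb R^d$ as follows. If $i$ is the least index of a center nearest to $x$, the $i$th block of $s_m(x)$ is $\nabla\rho(x-m_i)$, and the other blocks vanish. Put

$$\Psi_{m,r,\gamma}=\big(\tau_{m,r,\gamma}\,s_m,\ \tau_{m,r,\gamma}-\beta\big),\qquad\lambda(m,r)=P\Psi_{m,r,1}.$$

Up to a constant factor in the first $d$ coordinates, $\lambda$ is the function of G-G-M. Choose $\gamma_0$ so that $\tau_0=\tau_{m^0,r_0,\gamma_0}$ has $P$-mass $\beta$. Let $\Psi_0=\Psi_{m^0,r_0,\gamma_0}$, and let $C$ be its covariance matrix under $P$. Except in Corollary 4.2 we assume:

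**(U)** The trimmed $k$-mean $m^0$ is unique up to relabeling, and $C$ is nonsingular.

We label $M_n$ so that it is closest to $m^0$. By Lemma 2.1, $M_n\to m^0$ almost surely.

Fix $0<\delta_0<\min(\alpha,\beta)$ so that the ball $\|m-m^0\|\le\delta_0$ contains no other relabeling of $m^0$. Fix $R$ so that, for $m$ in this ball and $|b-\beta|\le\delta_0$, all $b$-quantiles of $D_m$ under $P$ are at most $R-2\delta_0$. On $\{\|x\|\le R\}$, let $L$ be a bound for $\|\nabla\rho\|$ and $K$ a Lipschitz constant for $\nabla\rho$.

## 3. The trimmed k-means problem for general distributions and its sample version.

### 3.1. *The population problem.*

Let $\tau$ be optimal for $V_Q(m,b)$. Write $\tau=\sum_i\tau_i$, where $\tau_i\ge0$ vanishes at the points for which $m_i$ is not a nearest center. By (3),

$$V_Q(\tilde m,b)\le\sum_iQ[\tau_i\,\rho(\cdot-\tilde m_i)],\quad\text{with equality at }\tilde m=m.\tag{4}$$

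If $m$ is a trimmed $k$-mean of $Q$ and $b=\beta$, the right side is minimal at $m$. Hence, for every such decomposition,

$$Q[\tau_i\nabla\rho(\cdot-m_i)]=0,\qquad i=1,\dots,k.\tag{5}$$

In particular $P\Psi_0=0$, and $P_n\Psi_{M_n,r_n,\gamma_n}=0$ for a suitable $\gamma_n$.

**LEMMA 3.1.** *Restrict $m,\tilde m$ to the ball of radius $\delta_0$ about $m^0$, and $b,\tilde b$ to $[\beta-\delta_0,\beta+\delta_0]$.*

(a) *If $\tau=\tau_{m,r,\gamma}$ has $P$-mass $b$, then*
$$V(\tilde m,b)\le V(m,b)-P[\tau s_m]\cdot(\tilde m-m)+\tfrac K2\|\tilde m-m\|^2.$$
*In particular $V(\cdot,b)-\frac K2\|\cdot\|^2$ is concave.*

(b) *The function $V(\cdot,b)-V(\cdot,\tilde b)$ is Lipschitz with constant $L|b-\tilde b|$.*

**PROOF.** Part (a) follows from (4) and Taylor's formula. Part (b) follows from the first expression in (3). □

For $k=1$ and quadratic penalty, part (a) is the semiconcavity of the squared distance to a measure [Chazal, Cohen-Steiner and Mérigot (2011)]. The next lemma shows that optimality alone makes the score continuous at $\theta_0$. The fact that at most one atom is split has a counterpart in Theorem 3.2 of Cator and Lopuhaä (2012).

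**LEMMA 3.2.** *If $m\to m^0$ and $P\tau_{m,r,\gamma}\to\beta$, then $P\|\Psi_{m,r,\gamma}-\Psi_0\|^2\to0$.*

**PROOF.** First, $\tau_0P$-almost every point has a single nearest center. Otherwise two distinct centers $m_i^0,m_j^0$ are both nearest on a set $E$ with $P[\tau_0I_E]>0$. The vector $\nabla\rho(x-m_i^0)$ does not vanish on $E$, so after shrinking $E$ one of its coordinates has a fixed strict sign. Assigning $E$ to $i$ or to $j$ then gives different values in (5), a contradiction.

Thus $s_m\to s_{m^0}$ almost everywhere for $\tau_0P$. Write $\tau=\tau_{m,r,\gamma}$. Since $\|s_m\|\le L$ wherever $\tau+\tau_0>0$, it remains to prove $P|\tau-\tau_0|\to0$.

Suppose that $\tau_0=I_E$ almost everywhere, where $E$ is $\{D_0<r_0\}$ or $\{D_0\le r_0\}$. For $x\in E$ and $y\notin E$, eventually $D_m(x)<D_m(y)$, and then $(1-\tau(x))\tau(y)=0$. By dominated convergence,
$$P[(1-\tau)I_E]\;P[\tau I_{E^c}]\to0.$$
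The difference of the two factors is $\beta-P\tau\to0$, so both tend to zero.

Otherwise $0<\gamma_0<1$, and $S=\{D_0=r_0\}$ has positive mass. For bounded $g$ with $P[gI_S]=0$, the function $\tau_0+\epsilon gI_S$ is optimal for small $\epsilon$. So $P[gI_Ss_{m^0}]=0$ by (5), and $s_{m^0}$ is almost everywhere constant on $S$. It is also injective on $S$, so the mass of $S$ is a single atom. Because $P(D_0<r_0)<\beta<P(D_0\le r_0)$, we have $r\to r_0$, and hence $\tau\to\tau_0$ off $S$. Convergence at the atom follows from $P\tau\to\beta$. □

### 3.2. *The sample problem.*

Put $\zeta_n=(Z_n,\xi_n)=\sqrt nP_n\Psi_0\in\mathbb R^d\times\mathbb R$. Then $\zeta_n\to_D\zeta=(Z,\xi)\sim N(0,C)$.

**LEMMA 3.3.** *We have $\sup_{m,r,\gamma}|(P_n-P)\tau_{m,r,\gamma}|=O_P(\varepsilon_n)$. If $\delta_n\to0$ and $\delta_n/\varepsilon_n\to\infty$, then*

$$\omega_n:=\sup\big\{\sqrt n\,\|(P_n-P)(\Psi_{m,r,\gamma}-\Psi_0)\|:\ \|m-m^0\|\le\delta_n,\ |P\tau_{m,r,\gamma}-\beta|\le\delta_n\big\}=o_P(1).$$

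*Moreover, with probability tending to one, the function*
$$m\mapsto V_{P_n}(m,\beta)-V(m,\beta-\varepsilon_n\xi_n)+\varepsilon_nZ_n\cdot m$$
*is Lipschitz on $\|m-m^0\|\le\delta_n$ with constant $(1+L)\varepsilon_n\omega_n$.*

**PROOF.** Unions of $k$ balls form a Vapnik–Červonenkis class, and so do Voronoi cells. Extend $\nabla\rho$ from the ball of radius $R$ to a bounded Lipschitz function. Its translates by a bounded set of vectors form a Donsker class. Sums and products of uniformly bounded Donsker classes are Donsker [van der Vaart and Wellner (1996), Section 2.10]. Hence the $\tau_{m,r,\gamma}$ form a Donsker class, as do the $\Psi_{m,r,\gamma}$ with $\|m-m^0\|\le\delta_0$ and $r\le R$. The first two claims follow, using Lemma 3.2 and asymptotic equicontinuity.

For any $Q$, the locally Lipschitz function $V_Q(\cdot,b)$ is differentiable almost everywhere. By (4), its gradient there is $-Q[\tau s_m]$ for any optimal $\tau$. Given $m$, choose $\tau$ and $\tilde\tau$ of the form $\tau_{m,r,\gamma}$ with $P_n\tau=\beta$ and $P\tilde\tau=\beta-\varepsilon_n\xi_n$. Almost everywhere, the gradient of the function in the statement is

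$$-\big\{(P_n-P)[\tau s_m]-\varepsilon_nZ_n\big\}+P[(\tilde\tau-\tau)s_m].$$

With probability tending to one, $P\tau$ and $P\tilde\tau$ are within $\delta_n$ of $\beta$ for all $m$. The first term then has norm at most $\varepsilon_n\omega_n$. Since $\tilde\tau-\tau$ has one sign, the second has norm at most
$$L|P\tilde\tau-P\tau|=L|(P_n-P)\tau-\varepsilon_n\xi_n|\le L\varepsilon_n\omega_n.\qquad\square$$

Now fix any positive sequence $a_n\to0$. Put $U_n=(M_n-m^0)/a_n$ and

$$w_n(u,t)=\frac{V(m^0+a_nu,\beta-\varepsilon_nt)-V(m^0,\beta-\varepsilon_nt)}{\varepsilon_na_n},\qquad G_n(z,t)=\max_{\|a_nu\|\le\delta_0}\{z\cdot u-w_n(u,t)\}.$$

Let $S_n(z,t)$ be the set of maximizers. Its elements are subgradients at $z$ of the convex function $G_n(\cdot,t)$. By Lemma 3.1(b),

$$w_n(\cdot,t)-w_n(\cdot,\tilde t)\ \text{ vanishes at }0\text{ and is }L|t-\tilde t|\text{-Lipschitz}.\tag{6}$$

Statements about compact sets of arguments refer to all sufficiently large $n$.

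**LEMMA 3.4.** (a) *If $G_n(z,0)$ is bounded for each $z$, then on compact sets the $S_n$ are uniformly bounded and the $G_n$ are uniformly bounded and uniformly Lipschitz. The hypothesis holds if $U_n$ is tight.*

(b) *If, along a subsequence, $G_n$ converges pointwise to a finite function $G$, then along it $(U_n,\zeta_n)\to_D(\nabla_zG(\zeta),\zeta)$.*

**PROOF.** By uniqueness of $m^0$ and continuity of $V$, we have $a_nu\to0$ uniformly over $u\in S_n(z,t)$ with $\|(z,t)\|\le n^{1/4}$. Let $\delta_n\to0$ so slowly that it dominates these $\|a_nu\|$ and, with probability tending to one, $\|M_n-m^0\|$. Put $\eta_n=(1+L)\omega_n$. Lemma 3.3 and the optimality of $M_n$ give, with probability tending to one and for all such $u$,
$$w_n(U_n,\xi_n)-Z_n\cdot U_n\le w_n(u,\xi_n)-Z_n\cdot u+\eta_n\|u-U_n\|.$$
Add the inequality $w_n(u,t)-z\cdot u\le w_n(U_n,t)-z\cdot U_n$ and use (6). The result is

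$$(z-Z_n)\cdot(u-U_n)\ge-(\eta_n+L|t-\xi_n|)\,\|u-U_n\|,\qquad u\in S_n(z,t).\tag{7}$$

(a) By (6), $0\le G_n(z,t)\le\max_{\|e\|\le L|t|}G_n(z+e,0)$. Convexity therefore bounds $G_n$, and then its subgradients in $z$, on compact sets. The Lipschitz bound in $t$ follows from (6) and the bound on $S_n$.

Now let $U_n$ be tight. Since $w_n(\cdot,0)\ge0$, if $G_n(z,0)$ is unbounded there are $u_n\in S_n(z,0)$ with $\|u_n\|\to\infty$ and $u_n/\|u_n\|\to e$ along a subsequence. Dividing (7) by $\|u_n\|$ gives $e\cdot(Z-z)\le L|\xi|$ almost surely. This is impossible because $C$ is nonsingular.

(b) By (a), the convergence is locally uniform. We first argue deterministically. Suppose that (7) holds, that $\eta_n\to0$, and that $\zeta_n\to(z,t)$, where $u^*=\nabla_zG(z,t)$ exists. Fix $\kappa>0$. Choose unit vectors $e_n$ with $e_n\cdot(U_n-u^*)=\|U_n-u^*\|$, and choose $u_n\in S_n(Z_n+\kappa e_n,\xi_n)$. By (7),
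$$\|U_n-u^*\|-\|u_n-u^*\|\le e_n\cdot(U_n-u_n)\le\frac{\eta_n}\kappa\big(\|U_n-u^*\|+\|u_n-u^*\|\big).$$
Thus $\limsup\|U_n-u^*\|\le\limsup\|u_n-u^*\|$. Limit points of $u_n$ are subgradients of $G(\cdot,t)$ at points within $\kappa$ of $z$. Letting $\kappa\to0$ gives $U_n\to u^*$.

The gradient $\nabla_zG$ exists almost everywhere and $\zeta$ has a density. The extended continuous mapping theorem completes the proof. □

For the radius, take $a_n=\varepsilon_n$ and put
$$q_n(u,t)=\sqrt n\,\{q(m^0+\varepsilon_nu,\beta-\varepsilon_nt)-r_0\}.$$
This function is 1-Lipschitz in $u$, nonincreasing in $t$, and zero at the origin. Under $P$, the radius $r_n$ is a quantile of $D_{M_n}$ of level $P\tau_{M_n,r_n,\gamma_n}$. By Lemma 3.3, this level is $\beta-\varepsilon_n(\xi_n+o_P(1))$. Hence, for some constants $\kappa_n\to0$ and with probability tending to one,

$$q_n(U_n,\xi_n+\kappa_n)\le\sqrt n\,(r_n-r_0)\le q_n(U_n,\xi_n-\kappa_n).\tag{8}$$

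## 4. The main result.

We need two analytic lemmas. The first is an application of the Lax–Oleinik representation from Hamilton–Jacobi theory [see Cannarsa and Sinestrari (2004)], which we prove directly. The second takes the place of McCann's theorem.

**LEMMA 4.1.** *Let $J$ be a positive diagonal matrix. If $H$ is semiconcave on $\mathbb R^{d+1}$ and $\nabla H(y)\cdot J\nabla H(y)=y\cdot Jy$ almost everywhere, then $H-\frac12\|\cdot\|^2$ is concave.*

**PROOF.** Fix $s>0$. Let $\mathcal A(\tilde y,y)$ be the least value of the action $\frac12\int_0^s(\dot c\cdot J^{-1}\dot c+c\cdot Jc)$ over paths $c$ from $\tilde y$ to $y$. Solving $\ddot c=J^2c$ gives
$$\mathcal A(\tilde y,y)=\sum_i\frac{(y_i^2+\tilde y_i^2)\cosh(sJ_{ii})-2y_i\tilde y_i}{2\sinh(sJ_{ii})}.$$

Along almost every translate $c$ of a smooth path, the equation gives $\nabla H(c)\cdot\dot c\le\frac12(\dot c\cdot J^{-1}\dot c+c\cdot Jc)$ at almost all times. By integration and continuity, $H(y)\le H(\tilde y)+\mathcal A(\tilde y,y)$ for all $y,\tilde y$.

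Conversely, taking limits of gradients provides at every $y$ a vector $x(y)$ with $x(y)\cdot Jx(y)=y\cdot Jy$ and
$$H(\tilde y)\le H(y)+x(y)\cdot(\tilde y-y)+c_0\|\tilde y-y\|^2\quad\text{for all }\tilde y,$$
where $c_0$ is the semiconcavity constant. Put $\delta=s/N$, $y^0=y$ and $y^{j+1}=y^j-\delta Jx(y^j)$. The points $y^0,\dots,y^N$ are bounded uniformly in $N$, and
$$H(y^j)-H(y^{j+1})\ge\delta\,y^j\cdot Jy^j-O(\delta^2).$$
Up to $O(\delta^2)$, the right side is the action of the segment from $y^{j+1}$ to $y^j$, run in time $\delta$. Summing gives $H(y)\ge H(y^N)+\mathcal A(y^N,y)-O(\delta)$.

Therefore $H=\inf_{\tilde y}\{H(\tilde y)+\mathcal A(\tilde y,\cdot)\}$. So $H(y)-\frac12\sum_iy_i^2\coth(sJ_{ii})$ is an infimum of affine functions, and is concave. Let $s\to\infty$. □

From now on, points of $\mathbb R^d\times\mathbb R$ are written $x=(z,t)$ and $y=(u,v)$.

**LEMMA 4.2.** *Let $C$ and $\Sigma$ be positive definite. Let $F(z,t)$ be semiconvex on $\mathbb R^{d+1}$ and convex in $z$. Let $H(u,v)$ be semiconcave on $\mathbb R^{d+1}$ and concave in $v$. Suppose that $\nabla F$ maps $N(0,C)$ to $N(0,\Sigma)$ and that, for almost every $x$,*
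$$\nabla H(\nabla F(x))=x,\qquad\nabla F(x)\cdot\Sigma^{-1}\nabla F(x)=x\cdot C^{-1}x.$$
*Then $\nabla F(x)=Bx$ and $\nabla H(y)=B^{-1}y$ for a nonsingular symmetric matrix $B$ with exactly one negative eigenvalue.*

**PROOF.** Let $\Gamma$ be the positive definite solution of $\Gamma\Sigma\Gamma=C$. Put $A=\Gamma^{1/2}O$, where $O$ is orthogonal and diagonalizes $\Gamma^{1/2}\Sigma\Gamma^{1/2}$. Replace $F$ by $F\circ A$ and $H$ by $H\circ(A')^{-1}$. Both covariance matrices then become the same diagonal matrix $J^{-1}$. The new $F$ is convex along a $d$-dimensional subspace, and the new $H$ is concave along a line.

Let $X\sim N(0,J^{-1})$ and $Y=\nabla F(X)$. Then $Y$ has the same law as $X$, and $X=\nabla H(Y)$. Lemma 4.1 applies to both $H$ and $-F$.

We use Alexandrov's theorem [Villani (2009), Chapter 14]. The gradient of a semiconvex function has a symmetric derivative almost everywhere. The distributional Hessian is this derivative plus a positive semidefinite singular measure.

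Let $B(x)$ be the derivative of $\nabla F$. Since $Y$ has a density, we may differentiate $\nabla H\circ\nabla F=\mathrm{id}$ at almost every $x$. This shows that $B(x)$ is nonsingular and that $\nabla H$ has derivative $B(x)^{-1}$ at $\nabla F(x)$. Lemma 4.1 gives $B(x)\ge-\mathrm{Id}$ and $B(x)^{-1}\le\mathrm{Id}$. Every eigenvalue $\mu$ of $B(x)$ thus lies in $[-1,0)\cup[1,\infty)$, so

$$\mu\ge1/\mu,\quad\text{with equality only for }\mu=\pm1.\tag{9}$$

Let $\phi$ be the density of $X$. Both gradients grow at most linearly, so integration by parts gives
$$E\operatorname{tr}B(X)\le\int\phi\,d(\Delta F)=E[X\cdot JY]=\int\phi\,d(\Delta H)\le E\operatorname{tr}B(X)^{-1}.$$
By (9), equality holds throughout. Hence all eigenvalues are $\pm1$ almost everywhere, and $\Delta F$ has no singular part.

Convexity of $F$ along $d$ dimensions allows at most one negative eigenvalue, and concavity of $H$ along a line requires at least one. Therefore $\Delta F=d-1$ as a distribution. By Weyl's lemma, $F$ is a quadratic polynomial plus a harmonic function of at most quadratic growth. So $F$ is a quadratic polynomial, and the last hypothesis gives $\nabla F(0)=0$. □

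**THEOREM 4.1.** *Assume* (A) *and* (U), *and let $\Sigma$ be positive definite. Then*
$$\sqrt n\,(T_n-\theta_0)\to_DN(0,\Sigma)$$
*if and only if there are matrices $\Lambda_n$ satisfying* (2). *In that case the $\Lambda_n$ can be chosen symmetric, with exactly one positive eigenvalue, and*

$$\sqrt n\,(T_n-\theta_0)=-\Lambda_n^{-1}\zeta_n+o_P(1).\tag{10}$$

**PROOF.** Write $Y_n=\sqrt n(T_n-\theta_0)$.

*Sufficiency.* Under (2), the matrices $\Lambda_n$ and their inverses are bounded, and $\lambda(\theta_0)=0$. For $\theta=(m,r)$ near $\theta_0$, apply (2) with $n=\lfloor\|\theta-\theta_0\|^{-2}\rfloor$. For some $c>0$,
$$c\|\theta-\theta_0\|\le\|\lambda(\theta)\|\le c^{-1}\|\theta-\theta_0\|.$$
The mass $P(D_m=r)$ is the jump in $r$ of the last coordinate of $\lambda$. By (2), it is zero at $\theta_0$ and is $o(\|\theta-\theta_0\|)$ nearby.

The only $\beta$-quantile of $D_0$ is $r_0$, since otherwise $\lambda(m^0,r)$ would vanish for $r$ slightly above $r_0$. Hence $T_n\to\theta_0$ in probability. From $P_n\Psi_{M_n,r_n,\gamma_n}=0$ and Lemma 3.3,
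$$-\zeta_n+o_P(1)=\sqrt n\,P\Psi_{M_n,r_n,\gamma_n}=\sqrt n\,\lambda(T_n)+o_P(\|Y_n\|).$$
The lower bound on $\|\lambda\|$ gives $Y_n=O_P(1)$, and then (2) gives (10). Every limit point $\Lambda$ of $\Lambda_n$ satisfies $\Lambda^{-1}\zeta\sim N(0,\Sigma)$, which proves (1).

*Necessity.* Assume (1) and take $a_n=\varepsilon_n$. Let $\mathcal L$ be the compact set of symmetric solutions of $\Lambda\Sigma\Lambda=C$ with exactly one positive eigenvalue. We shall show that every subsequence has a further subsequence along which

$$\sqrt n\,\lambda(\theta_0+\varepsilon_ny)\to\Lambda y\ \text{ locally uniformly, for some }\Lambda\in\mathcal L.\tag{11}$$

Then (2) follows by choosing $\Lambda_n\in\mathcal L$ to minimize the supremum in (2) with $A=1$.

*Step 1: compactness.* By Lemma 3.1(a) and $P\Psi_0=0$, we have $0\le w_n(u,0)\le\frac K2\|u\|^2$, and $w_n(\cdot,t)-\frac K2\|\cdot\|^2$ is concave. Together with (6), this makes the $w_n$ uniformly Lipschitz on compact sets.

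For $t>0$ we have $q_n(0,t)\le0$. On the event $\xi_n>t+1$, inequality (8) gives $q_n(0,t)\ge\sqrt n(r_n-r_0)-\|U_n\|$. The probability of this event has a positive limit, so tightness of $Y_n$ shows that $q_n(0,t)$ is bounded. The case $t<0$ is symmetric.

By the Arzelà–Ascoli and Helly theorems, pass to a subsequence along which $w_n\to w$ locally uniformly and $q_n\to\bar q$ pointwise. By Lemma 3.4(a), locally uniformly,
$$G_n(z,t)\to G(z,t)=\max_{u\in\mathbb R^d}\{z\cdot u-w(u,t)\}.$$
Define
$$W(u,t)=w(u,0)-\int_0^t\bar q(u,s)\,ds,\qquad F(z,t)=\max_u\{z\cdot u-W(u,t)\}.$$
By (3) and $\Phi'(r_0)=1$, we have $w(u,t)=W(u,t)-W(0,t)$. So $F$ and $G$ have the same maximizers, and $W(\cdot,t)-\frac K2\|\cdot\|^2$ is concave. For almost every $x=(z,t)$, the maximizer is unique and equals $u(x)=\nabla_zG(x)$. Put
$$\Theta(x)=\big(u(x),\ \bar q(u(x),t)\big).$$

*Step 2: all scales.* Since $\bar q$ is Lipschitz in $u$, a jump of $\bar q(u,\cdot)$ at $t$ persists for nearby rational $u$. Outside a countable set of $t$, therefore, $q_n(u_n,t_n)\to\bar q(u,t)$ whenever $(u_n,t_n)\to(u,t)$. Lemma 3.4(b) and (8) give $Y_n\to_D\Theta(\zeta)$ along the subsequence.

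Fix $\sigma>0$ and put $n'=\lceil n/\sigma^2\rceil$, so that $\sigma_n=\varepsilon_{n'}/\varepsilon_n\to\sigma$. We have
$$G_{n'}(x)=\sigma_n^{-2}G_n(\sigma_nx),\qquad q_{n'}(u,t)=\sigma_n^{-1}q_n(\sigma_nu,\sigma_nt).$$
The same argument gives $Y_{n'}\to_D\sigma^{-1}\Theta(\sigma\zeta)$. Since (1) holds along the full sequence,

$$\Theta(\sigma\zeta)\sim N(0,\sigma^2\Sigma)\qquad\text{for every }\sigma>0.\tag{12}$$

Let $\phi_C$ and $\phi_\Sigma$ be the densities of $N(0,C)$ and $N(0,\Sigma)$. For a Borel set $E$, (12) says that $\int_{\Theta^{-1}(E)}\phi_C(x/\sigma)\,dx=\int_E\phi_\Sigma(y/\sigma)\,dy$. Let $\sigma\to\infty$. With $|\cdot|$ denoting Lebesgue measure, monotone convergence gives

$$|\Theta^{-1}(E)|=c_1|E|,\qquad c_1=\phi_\Sigma(0)/\phi_C(0).\tag{13}$$

*Step 3: $F$ is semiconvex and $\Theta=\nabla F$.* Let $u=u(z,t)$. The semiconcave function $W(\cdot,t)$ has the subgradient $z$ at $u$. It is therefore differentiable there, and

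$$W(\tilde u,t)\le W(u,t)+z\cdot(\tilde u-u)+\tfrac K2\|\tilde u-u\|^2.\tag{14}$$

It follows that $F(\tilde z,t)\ge F(z,t)+u\cdot(\tilde z-z)+\|\tilde z-z\|^2/(2K)$. Exchanging $z$ and $\tilde z$ and adding, we get
$$\|z-\tilde z\|\le K\|u(z,t)-u(\tilde z,t)\|.$$

Take $t_1<t_2$ and a ball $\mathcal B\subset\mathbb R^d$, and let
$$E=\{(u,v):u\in\mathcal B,\ \bar q(u,t_2)<v<\bar q(u,t_1)\}.$$
If $\Theta(z,t)\in E$, then $t_1<t<t_2$ and $u(z,t)\in\mathcal B$. For fixed $t$, these $z$ form a set of diameter at most $K\operatorname{diam}\mathcal B$. By (13),
$$c_1\int_{\mathcal B}\{\bar q(u,t_1)-\bar q(u,t_2)\}\,du\le(2K)^d\,|\mathcal B|\,(t_2-t_1).$$
Shrinking $\mathcal B$ to a point shows that $\bar q$ is Lipschitz in $t$ with constant $K_1=(2K)^d/c_1$.

For each $u$, the function $z\cdot u-W(u,t)+K_1t^2/2$ is thus convex and continuously differentiable in $(z,t)$. Hence $F$ is semiconvex, and it is clearly convex in $z$. Where $F$ is differentiable, its gradient is that of the function attaining the maximum. So $\nabla F=\Theta$ almost everywhere.

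*Step 4: the inverse map.* Put
$$H(u,v)=\inf_t\{W(u,t)+tv\}.$$
The function $W(u,\cdot)$ is convex with derivative $-\bar q(u,\cdot)$. So the infimum is attained at $t$ exactly when $\bar q(u,t)=v$. In particular $H$ is finite on the range of $\Theta$, which is dense by (13). As $H-\frac K2\|u\|^2$ is concave in $(u,v)$, the function $H$ is finite everywhere, semiconcave, and concave in $v$.

By (13), $H$ is differentiable at $\Theta(x)$ for almost every $x=(z,t)$. At that point it is touched from above by $(u,v)\mapsto W(u,t)+tv$, whose gradient there is $(z,t)$. Hence $\nabla H(\Theta(x))=x$ almost everywhere. Now (12) and (13) give, for every Borel set $E$,
$$\int_E\phi_\Sigma(y)\,dy=\int I_E(\Theta(x))\,\phi_C\big(\nabla H(\Theta(x))\big)\,dx=c_1\int_E\phi_C(\nabla H(y))\,dy.$$
Comparing the densities yields $\Theta(x)\cdot\Sigma^{-1}\Theta(x)=x\cdot C^{-1}x$ almost everywhere.

Lemma 4.2 now applies. We obtain $\Theta(x)=Bx$ almost everywhere and $\nabla H(y)=B^{-1}y$. Since $BCB=\Sigma$, the matrix $\Lambda=-B^{-1}$ belongs to $\mathcal L$.

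*Step 5: return to $\lambda$.* Let $y_n=(u_n,v_n)\to y=(u,v)$, and put
$$(z,t)=\nabla H(y),\qquad(z_n,t_n)=-\sqrt n\,\lambda(\theta_0+\varepsilon_ny_n).$$
To prove (11) we must show that $(z_n,t_n)\to(z,t)$.

The identity $\bar q(u,t)=v$ holds for almost every $y$, and hence for all $y$ by continuity. Any solution $\tilde t$ of $\bar q(u,\tilde t)=v$ attains the infimum defining $H$, so it equals $\partial_vH(y)=t$. Thus, for $\kappa>0$ and large $n$,
$$q_n(u_n,t+\kappa)<v_n<q_n(u_n,t-\kappa).$$
Since $P(D_{m^0+\varepsilon_nu_n}\le r_0+\varepsilon_nv_n)=\beta-\varepsilon_nt_n$, this implies $|t_n-t|\le\kappa$. So $t_n\to t$.

Next, Lemma 3.1(a) gives
$$w_n(\tilde u,t_n)\le w_n(u_n,t_n)+z_n\cdot(\tilde u-u_n)+\tfrac K2\|\tilde u-u_n\|^2.$$
Taking $\tilde u=u_n-z_n/\|z_n\|$ shows that $z_n$ is bounded. Any limit point $z^*$ satisfies, for all $\tilde u$,
$$H(\tilde u,v)\le W(\tilde u,t)+tv\le H(u,v)+z^*\cdot(\tilde u-u)+\tfrac K2\|\tilde u-u\|^2.$$
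Hence $z^*=\nabla_uH(y)=z$, which proves (11). □

**COROLLARY 4.1.** *Assume* (A) *and* (U).

(a) *Let $\Sigma$ be positive definite and let $C\Sigma$ have $d+1$ distinct eigenvalues. Then* (1) *holds if and only if $\lambda$ has a derivative $\Lambda$ at $\theta_0$ with $\Lambda\Sigma\Lambda'=C$.*

(b) *There is a centered $g\in L^2(P)$ with nonsingular covariance matrix and $T_n-\theta_0=P_ng+o_P(\varepsilon_n)$ if and only if $\lambda$ has a nonsingular derivative at $\theta_0$.*

**PROOF.** If $\lambda$ is continuous at $\theta_0$, then $P(D_0=r_0)=0$, so $\lambda(\theta_0)=P\Psi_0=0$. Both "if" parts thus follow from the theorem with constant $\Lambda_n$. For the converses it suffices to show that the symmetric matrices $\Lambda_n$ of the theorem converge. Indeed, (2) with $n=\lfloor\|\theta-\theta_0\|^{-2}\rfloor$ then gives differentiability.

(a) The matrix $\Sigma^{1/2}\Lambda_n\Sigma^{1/2}$ is a symmetric square root of $\Sigma^{1/2}C\Sigma^{1/2}$. The latter has simple eigenvalues, so it has only finitely many such roots. Comparing (2) at $n$ and $n+1$ gives $\Lambda_{n+1}-\Lambda_n\to0$. Hence $\Lambda_n$ is eventually constant.

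(b) By (10), each limit point $\Lambda$ satisfies $g=-\Lambda^{-1}\Psi_0$ almost surely. As $C$ is nonsingular, this determines $\Lambda$. □

**COROLLARY 4.2.** *Assume* (A), *let $P$ be absolutely continuous, and let $\Sigma$ be positive definite. Then $\sqrt n(T_n-\theta)\to_DN(0,\Sigma)$ for some $\theta$, with the centers labeled to be closest to those of $\theta$, if and only if the trimmed $k$-mean is unique up to relabeling and* (2) *holds for one of its labelings.*

**PROOF.** By Theorem 4.1, it suffices to show that $C$ is nonsingular, and that convergence in probability of $T_n$ to a point $(m^0,r)$ forces uniqueness and $r=r_0$.

By Lemma 2.1, each cluster of a trimmed $k$-mean has positive mass. If $a\cdot\Psi_0=0$ almost surely, the trimmed region shows that the last coordinate of $a$ is zero. Then $a_i\cdot(x-m_i^0)=0$ almost everywhere on the $i$th cluster, so $a_i=0$. Thus $C$ is nonsingular.

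Now let $T_n\to(m^0,r)$ in probability. By Lemma 2.1, $m^0$ is a trimmed $k$-mean. Let $I(m)$ be the interval of $\beta$-quantiles of $D_m$. If $I(m^0)$ had positive length, the sample $\beta$-quantiles of $D_0$ would lie on each side of its interior with probability tending to $1/2$. But $r_n$ is within $\|M_n-m^0\|$ of such a sample quantile. Hence $I(m^0)=\{r\}$ and $r=r_0$.

Let $m^1$ be any trimmed $k$-mean, let $V^*$ be the minimal variation, and put $\mathbb G_n=\sqrt n(P_n-P)$. On bounded sets of $(m,r)$, the functions $h_{m,r}$ are uniformly bounded and Lipschitz in the parameter, so they form a Donsker class. Use (3) with the radius $q(M_n,\beta)$ for the first inequality below, and with a sample quantile of $D_{m^1}$ for the last:

$$-\mathbb G_nh_{m^0,r_0}-o_P(1)\le\sqrt n\{V_{P_n}(M_n,\beta)-V^*\}\le\sqrt n\{V_{P_n}(m^1,\beta)-V^*\}\le\max_{s\in I(m^1)}(-\mathbb G_nh_{m^1,s})+o_P(1).$$

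The functions $h_{m^1,s}$, $s\in I(m^1)$, form a segment in $L^2(P)$ modulo constants. If $h_{m^0,r_0}$ were outside this segment, it could be strictly separated from it. The Gaussian limit of the outer inequality would then fail with positive probability. So $h_{m^0,r_0}-h_{m^1,s}$ is almost surely constant for some $s\in I(m^1)$.

Both functions are nonnegative and vanish with positive probability, so the constant is zero. Then (3) gives $s=r_0$, and $D_{m^1}=D_0$ almost everywhere on $\{D_0<r_0\}$. If $m_i^0$ were not a center of $m^1$, almost all of the $i$th cluster would lie in finitely many hyperplanes. Hence $m^1$ is a relabeling of $m^0$. □

**REMARK 4.1.** The sufficiency proof also recovers Theorem 4.1 of G-G-M under its exact conditions on the penalty. There $\Phi$ is strictly increasing, $\Phi'$ may vanish, and $\nabla\rho$ is Lipschitz only on a ball of radius $R>r_0$. When $P$ has a density, ties and boundaries are null sets, so Lemma 3.2 does not need $\Phi'>0$. Since $r_0$ is the only $\beta$-quantile, $\delta_0$ can be fitted to the given $R$. Sufficiency does not use the normalization of $\Phi$.

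**REMARK 4.2.** We require a unique minimizer, and not a unique zero of $\lambda$. The difference matters for $k\ge2$: if $P$ has a density, placing all centers at a trimmed 1-mean always produces another zero.

**REMARK 4.3.** The characterization does not cover singular normal limits, or the penalties $\Phi(r)=r^a$ with $1\le a<2$. For the latter, G-G-M give sufficient conditions in their Remarks 4.2 and 4.3.

## 5. Examples and applications.

*Asymptotic normality without a derivative.* We show that the eigenvalue condition in Corollary 4.1(a) cannot be dropped. Let $p=2$, $k=1$, $\Phi(r)=r^2/2$ and $\beta=7/12$. On the unit disc put
$$f_0(x)=\frac\beta{2\pi}\,(3-2\|x\|^2).$$
Extend $f_0$ to a smooth positive radial density whose radial derivative is negative away from the origin. The unit disc has mass $\beta$. By Section 5 of G-G-M, the trimmed mean is unique and $\theta_0=(0,0,1)$. Direct integration gives $C=\frac{5\beta}{24}A^2$, where $A=\operatorname{diag}(1,1,\sqrt2)$.

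Let $e_\vartheta=(\cos\vartheta,\sin\vartheta,1)'$. For a function $g$ on the circle, put
$$\Lambda[g]=\int_0^{2\pi}e_\vartheta e_\vartheta'\,g(\vartheta)\,d\vartheta-\beta\operatorname{diag}(1,1,0).$$
For $f_0$, the map $\lambda$ is continuously differentiable near $\theta_0$, and its derivative there is $\Lambda[\beta/2\pi]=\frac\beta2\operatorname{diag}(-1,-1,2)$. For small $\psi>0$, let $\kappa=2\beta/(1+3\cos\psi)$ and
$$g(\vartheta)=\frac\kappa\pi\big\{\cos\psi+\sqrt2\sin\psi\cos\vartheta+(1-\cos\psi)\cos2\vartheta\big\}.$$
Then $g=\beta/2\pi+O(\psi)$, and
$$\Lambda[g]=\kappa\,A\begin{pmatrix}-\cos\psi&0&\sin\psi\\0&-1&0\\\sin\psi&0&\cos\psi\end{pmatrix}A.$$
The middle matrix is symmetric and orthogonal. Hence $\Lambda[g]\,\Sigma\,\Lambda[g]=C$ for $\Sigma=\frac{5\beta}{24\kappa^2}A^{-2}$. Both $C$ and $\Sigma$ are invariant under rotations of the first two coordinates. So the same equation holds for every rotate of $g$.

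In polar coordinates $(\varrho,\vartheta)$, add to $f_0$ on the annulus $0<|\varrho-1|<1/4$ the function
$$g\Big(\vartheta-\log\log\frac1{|\varrho-1|}\Big)-\frac\beta{2\pi}.$$
On $\varrho<1/2$, add the quadratic polynomial that restores all moments of order at most two over the unit disc. On $2<\varrho<3$, add the constant that restores the total mass. All three changes are uniformly $O(\psi)$. For small $\psi$ the result is a bounded positive density $f$, with $\lambda(\theta_0)=0$ and the same $C$.

Near $\theta_0$, the change in $\lambda$ has Lipschitz constant $O(\psi)$. So, for small $\psi$, $\theta_0$ is the only zero of $\lambda$ in a neighborhood that does not depend on $\psi$. By Lemma 2.1, for small $\psi$ every trimmed mean of $f$, together with its radius, lies in that neighborhood. Hence (U) holds.

Integrating over the region between the unit circle and the displaced circle gives, locally uniformly in $y=(u,v)$,
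$$\sqrt n\,\lambda(\theta_0+\varepsilon_ny)=-\beta(u,0)+\int_0^{2\pi}e_\vartheta\int_0^{e_\vartheta\cdot y}g\Big(\vartheta-\log\log\frac1{\varepsilon_n|s|}\Big)\,ds\,d\vartheta+o(1).$$
For $s\ne0$, the iterated logarithm differs from $\log\log\sqrt n$ by $o(1)$. By dominated convergence, (2) holds with $\Lambda_n=\Lambda[g(\cdot-\log\log\sqrt n)]$. Theorem 4.1 gives
$$\sqrt n\,(T_n-\theta_0)\to_DN\Big(0,\ \frac{5\beta}{24\kappa^2}\operatorname{diag}\big(1,1,\tfrac12\big)\Big).$$
Since $\sin\psi\ne0$, the matrices $\Lambda_n$ do not converge. Thus $\lambda$ is not differentiable at $\theta_0$, and by Corollary 4.1(b) the estimator is not asymptotically linear.

*Analytic densities.* Lemma 3.4 remains available when (2) fails. For analytic densities, such as finite mixtures of nonsingular normal or Student distributions, it gives a limit law for the centers with no assumption on the derivative of $\lambda$.

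**PROPOSITION 5.1.** *Let $\Phi$ be quadratic. Let $P$ have a real analytic density on $\mathbb R^p$ and a unique trimmed $k$-mean. Then there is a sequence $a_n\to0$, regularly varying with index in $[-1/2,0]$, such that $(M_n-m^0)/a_n$ converges in law to a limit that is not a point mass.*

**PROOF.** The matrix $C$ is nonsingular, as shown in the proof of Corollary 4.2. Volumes of the fibers of a bounded subanalytic set are definable in the structure $\mathbb R_{\mathrm{an,exp}}$ [Comte, Lion and Rolin (2000)]. This structure is o-minimal [van den Dries and Miller (1994)], so definable functions of one variable have one-sided limits in $[-\infty,\infty]$. Hence $Ph_{m,r}$ is definable on bounded boxes. By (3), so are $V$ near $(m^0,\beta)$ and, for small arguments,
$$\Gamma(z,s)=\max_{\|e\|\le\delta_0}\{z\cdot e-V(m^0+e,\beta-s)+V(m^0,\beta-s)\},\qquad\Omega(\epsilon)=\max_{\|z\|\le\epsilon}\Gamma(z,0).$$

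Uniqueness gives $\Omega(\epsilon)=o(\epsilon)$, and Lemma 3.1(a) gives $\Omega(\epsilon)\ge\epsilon^2/(2K)$ for small $\epsilon$. For $c>1$, the ratio $\Omega(c\epsilon)/\Omega(\epsilon)$ has a limit as $\epsilon\downarrow0$. This limit is at least $c$ by convexity. It is at most $c^2$, since otherwise iteration would contradict the lower bound. So $\Omega$ is regularly varying at zero with index in $[1,2]$.

Take $a_n=\Omega(\varepsilon_n)/\varepsilon_n$. Then $G_n(x)=\Gamma(\varepsilon_nx)/\Omega(\varepsilon_n)$. This sequence is bounded for $t=0$, and hence for all $t$ by Lemma 3.4(a). By definability it converges to a finite limit $G(x)$, and Lemma 3.4(b) gives the limit law $\nabla_zG(\zeta)$.

If this limit were constant, $G(\cdot,0)$ would be affine. But $G(\cdot,0)$ is nonnegative, vanishes at zero, and has maximum 1 on the unit ball. □

*Slow rates.* Every rate $n^{-a}$ with $0<a<1/2$ occurs in every dimension, even for spherical unimodal densities. Let $k=1$, $\Phi(r)=r^2/2$ and $\nu>0$. Take the density
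$$f(x)=c\,\big[1-(\|x\|-1)_+^\nu\big]_+,$$
and let $\beta$ be the mass of the unit ball. Put $\mathcal E(m,r)=\int h_{m,r}(c-f)\,dx$. By (3),
$$V(m,b)=\max_r\Big\{b\Phi(r)-c\int h_{0,r}\,dx+\mathcal E(m,r)\Big\}.$$
Taking $r=1$ gives $V(m,\beta)-V(0,\beta)\ge\mathcal E(m,1)$, which is positive for $m\ne0$. So the trimmed mean is unique and $\theta_0=(0,1)$.

Integration in polar coordinates shows that, for $m=O(a)$ and $s=o(a)$ as $a\to0$,
$$\mathcal E(m,1+s)=\frac{\kappa\|m\|^{\nu+2}}{\nu+2}+o(a^{\nu+2}),\qquad\kappa=\frac c{\nu+1}\int_{\|e\|=1}(e_1)_+^{\nu+2}\,de.$$
Also $P(D_m\le1+s)=\beta(1+s)^p+O\big((\|m\|+|s|)^{\nu+1}\big)$.

Take $a_n=\varepsilon_n^{1/(\nu+1)}$. For bounded $(u,t)$, the maximizing radius in $V(a_nu,\beta-\varepsilon_nt)$ is then $1+O(\varepsilon_n)$. Hence $w_n(u,t)\to\kappa\|u\|^{\nu+2}/(\nu+2)$ locally uniformly. The lower bound on $V$ keeps $G_n(z,0)$ bounded, so $G_n$ converges to the convex conjugate of this limit. Lemma 3.4(b) yields
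$$n^{1/(2\nu+2)}M_n\to_D\Big(\frac{\|Z\|}\kappa\Big)^{1/(\nu+1)}\frac Z{\|Z\|},\qquad Z\sim N\Big(0,\frac\beta{p+2}\mathrm{Id}\Big).$$
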